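# The Exact Equivalence Bound for Multiple Measurement Vectors When the Inner Norm Is Chosen from the Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In the multiple measurement vector (MMV) problem, a representation with $k$ nonzero rows is the unique sparsest one if $1/M>2k-r$. Here $M$ is the mutual incoherence of the dictionary and $r$ is the rank of the measurements. For the $\ell_1$ relaxation, Chen and Huo obtained the rank-free condition $1/M>2k-1$, and asked whether information about the measurements can lead to a better inner norm. We settle the worst-case form of this question for real, noiseless data.

For $2\le r\le k$, the Euclidean norm applied after whitening recovers the sparsest representation whenever $1/M\ge 2k-r-1+\Delta$, where $\Delta$ is the positive root of $\Delta^2(\Delta+k-r+1)=r(\Delta+k)$. An explicit dictionary shows that no inner norm chosen from the measurements and the Gram matrix has a better bound. The quantity $\Delta$ tends to $\sqrt r$ as $k$ grows, and is about $k^{2/3}$ at full rank.

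For $25\le r\le k/2$, a term of order $\sqrt r$ remains necessary even if the objective is an arbitrary convex function chosen from the measurements alone.

**Keywords:** Multiple measurement vector, sparse representation, mutual incoherence, convex relaxation, lower bound.

## I. Introduction

Several signals that share a few atoms of a dictionary arise in neuromagnetic imaging and in sensor arrays [2], [3]. Observing them together makes the atoms easier to identify. This paper determines how much of that advantage survives the usual convex relaxation.

We are given a dictionary $A\in\mathbb R^{m\times n}$, $m<n$, with unit columns $a_1,\dots,a_n$, and measurements $B\in\mathbb R^{m\times L}$. The *mutual incoherence* is $M=\max_{i\ne j}|a_i^Ta_j|$. Let $x_i^T$ be the $i$th row of $X\in\mathbb R^{n\times L}$, and let $\mathcal R(X)$ count the nonzero rows. The sparsest representation solves

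$$\textbf{(P0):}\quad \min\ \mathcal R(X),\quad\text{subject to } AX=B.$$

For a norm $\nu$ on $\mathbb R^L$, called the *inner norm*, the relaxed problem is

$$\textbf{(P1):}\quad \min\ \sum_{i=1}^n\nu(x_i),\quad\text{subject to } AX=B.$$

Suppose that $AX=B$, $\mathcal R(X)=k$ and $\operatorname{rank}(B)=r$. Chen and Huo [1, Corollary 2.6] proved that $X$ is the unique solution to **(P0)** if

$$1/M>2k-r. \tag{1.1}$$

They also proved [1, Theorem 3.3] that $X$ is the unique solution to **(P1)**, for every inner norm, if

$$1/M>2k-1. \tag{1.2}$$

Condition (1.2) is the one known for a single measurement vector (SMV) [4], [5], [6]. At full rank it admits only half as many atoms as (1.1). Chen and Huo hoped for an equivalence bound that improves with the additional information in MMV. They left open whether knowledge about $B$ or $X$ makes some inner norms preferable [1, Sections VI-A and VII].

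For a norm fixed in advance, the subsequent results are negative. Davies and Eldar [7] showed that the rank does not improve the worst case of any $\ell_q$ inner norm; see also [8]. Worst-case gains from the rank have instead been obtained by subspace and greedy methods [7], [9], [10] and by nonconvex objectives [11], [12].

We allow $\nu$ to depend on $B$. Problem **(P1)** is then still convex. Let $\Delta=\Delta(k,r)$ be the positive root of

$$\Delta^2(\Delta+k-r+1)=r(\Delta+k). \tag{1.3}$$

For $2\le r\le k$, we prove that the best possible equivalence condition is

$$1/M\ \ge\ 2k-r-1+\Delta(k,r). \tag{1.4}$$

It is attained by replacing $B$ with an orthonormal basis of its range and using the Euclidean inner norm. Below this bound, every choice of norm fails on some dictionary, even if the choice also uses the Gram matrix $A^TA$. Since $\sqrt r<\Delta<r$, the bound (1.4) lies strictly between (1.1) and (1.2).

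Our lower bounds concern objectives chosen without the correlations $A^TB$. Some such restriction is needed, because one could otherwise solve **(P0)** first and fit the norm to its solution. All matrices are real, and there is no noise.

Section II proves that (1.4) is sufficient. Section III proves that it cannot be improved. Section IV gives a lower bound for arbitrary convex objectives. Section V treats norms that depend on $X$, related work and open questions. Section VI concludes.

## II. Minimizing the $\ell_1$ Norm after Whitening

### A. Formulation

Write $B=UC$, where $U\in\mathbb R^{m\times r}$ has orthonormal columns and $C\in\mathbb R^{r\times L}$ has rank $r$. Unmarked vector norms are Euclidean.

*Definition 2.1 (Whitened norm):* Decompose $x\in\mathbb R^L$ as $x=C^Tz+x_\perp$, with $Cx_\perp=0$. The *whitened norm* is
$$\nu_B(x)=(\|z\|^2+\|x_\perp\|^2)^{1/2}.$$

When $r=L$, this is $(x^T(B^TB)^{-1}x)^{1/2}$. Removing the components $x_\perp$ from the rows of a feasible matrix keeps it feasible, and lowers the objective unless they all vanish. Hence the solutions to **(P1)** with $\nu_B$ are exactly the matrices $ZC$, where $Z\in\mathbb R^{n\times r}$ solves

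$$\textbf{(PW):}\quad \min\ \sum_{i=1}^n\|z_i\|,\quad\text{subject to } AZ=U.$$

We use the notation

$$s=1+\frac1M,\qquad t=s-k,\qquad d=k-r,\qquad \varphi_t(\rho)=\sqrt{\frac{\rho(t+\rho)}{t+1}}.$$

Condition (1.4) then reads $t\ge d+\Delta$. The symbols $\mathbf 1$ and $J$ denote the all-ones vector and matrix.

*Lemma 2.2:* Let $2\le r\le k$. Equation (1.3) has exactly one positive root, and the following hold.

1) $\sqrt r<\Delta<r$.
2) For fixed $r$, $\Delta$ decreases to $\sqrt r$ as $k\to\infty$, and $\Delta<\sqrt{2r}$ when $k\ge2r$.
3) $r^{2/3}<\Delta(r,r)<r^{2/3}+r^{1/3}/3$.
4) For $t>0$, we have $t\ge d+\Delta$ if and only if $t\ge d+\varphi_t(r)$.

*Proof.* Rewrite (1.3) as
$$\Delta^2=r+\frac{r(r-1)}{\Delta+d+1}.$$
The left side increases from $0$ to $\infty$, while the right side decreases in both $\Delta$ and $d$. This gives the unique root, together with 1) and 2).

For $k=r$, the equation is $x^3+x^2-rx-r^2=0$. This polynomial is negative at $x=r^{2/3}$, and equals $x^2+r/27$ at $x=r^{2/3}+r^{1/3}/3$. This gives 3).

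Finally, $t-d-\varphi_t(r)$ is strictly increasing in $t$ and vanishes at $t=d+\Delta$. □

### B. Matrix preparation

The worst case for SMV corresponds to $k$ parallel rows. After whitening, a matrix of rank $r$ cannot have all of its rows close to one direction. The next lemma quantifies this. We write $\|N\|_*$ for the sum of the singular values of $N$.

*Lemma 2.3:* Let $E$ be a symmetric $k\times k$ matrix with unit diagonal and entries in $[-1,1]$. Let $t=s-k>0$, $K=I-E/s$ and $N=J-E$. Suppose that $Z\in\mathbb R^{k\times r}$ has nonzero rows and $Z^TKZ=I$. Then every unit vector $u\in\mathbb R^r$ satisfies

$$\sum_{i=1}^k\frac{|z_i^Tu|}{\|z_i\|}\ \le\ d+\varphi_t(r)+\Big(1-\frac1{\sqrt{t+1}}\Big)\frac{\|N\|_*}{2s}. \tag{2.5}$$

*Proof.* The eigenvalues of $E$ lie in $[-k,k]$, so $K$ is positive definite. The entries of $E^l$ have magnitude at most $k^{l-1}$. Summing the Neumann series gives

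$$K^{-1}=I+F,\qquad |F_{ij}|\le 1/t. \tag{2.6}$$

After a rotation of $\mathbb R^r$, we may assume that $u=e_1$. Write $Z=[\xi,Y]$, so that $z_i^T=(\xi_i,y_i^T)$, and put $c_i=|\xi_i|/\|z_i\|$. The matrix $K^{1/2}Z$ has orthonormal columns, so $ZZ^T\preceq K^{-1}$. By (2.6),
$$\xi_i^2+\|y_i\|^2\le T^2:=1+1/t.$$
We can therefore choose $\alpha_i,\omega_i\in[0,1]$ with
$$|\xi_i|=T\alpha_i,\qquad \|y_i\|^2=T^2\omega_i(1-\alpha_i^2).$$

For $\alpha>0$, the function $\omega\mapsto\alpha\,(\alpha^2+\omega(1-\alpha^2))^{-1/2}$ is convex. It equals $1$ at $\omega=0$ and $\alpha$ at $\omega=1$. Hence
$$1-c_i\ge\omega_i(1-\alpha_i).$$
This also holds when $\alpha_i=0$, since then $c_i=0$. Put $\sigma_0=\sum_i\omega_i$ and $\sigma_2=\sum_i\omega_i\alpha_i^2$. The Cauchy–Schwarz inequality gives

$$\sum_i(1-c_i)\ \ge\ \sigma_0-\sqrt{\sigma_0\sigma_2}. \tag{2.7}$$

Let $\rho=1+\|Y\|_F^2$. By construction,

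$$\sigma_0-\sigma_2=(\rho-1)\frac{t}{t+1}. \tag{2.8}$$

Let $D=\operatorname{diag}(\omega_i)$. Since $\xi^TK\xi=1$,
$$T^2\sigma_2=\xi^TD\xi\le\lambda_{\max}(D^{1/2}K^{-1}D^{1/2})\le 1+\|D^{1/2}FD^{1/2}\|_F\le1+\frac{\sigma_0}{t}.$$
Eliminating $\sigma_0$ with (2.8), we obtain $\sigma_2\le(t+\rho)/(t+1)$.

When $\sigma_0-\sigma_2$ is held fixed, the right side of (2.7) is nonincreasing in $\sigma_2$. Indeed, its derivative is $1-(\sigma_0+\sigma_2)/(2\sqrt{\sigma_0\sigma_2})\le0$. At $\sigma_2=(t+\rho)/(t+1)$, equation (2.8) gives $\sigma_0=\rho$. Therefore

$$\sum_i(1-c_i)\ \ge\ \rho-\varphi_t(\rho). \tag{2.9}$$

It remains to compare $\rho$ with $r$. The inequality $1/(1-x)\ge1+x$ for $x<1$ gives
$$K^{-1}\succeq I+E/s\succeq I-N/s.$$
The matrix $V=K^{1/2}Y$ has $r-1$ orthonormal columns. Since $N$ has zero trace, its positive eigenvalues sum to $\|N\|_*/2$. Thus

$$\rho=1+\operatorname{tr}(V^TK^{-1}V)\ \ge\ r-\frac{\|N\|_*}{2s}. \tag{2.10}$$

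For $x\ge1$, the derivative $\varphi_t'(x)$ is positive and satisfies
$$\varphi_t'(x)^2=\frac1{t+1}\Big(1+\frac{t^2}{4x(t+x)}\Big)\in\Big[\frac1{t+1},\,1\Big].$$
So $x-\varphi_t(x)$ is nondecreasing on $[1,\infty)$, with slope at most $1-1/\sqrt{t+1}$. Combining this with (2.9) and (2.10) proves (2.5). □

### C. A bound for atoms outside the support

Let $AX=B$, and let $S$ index the $k$ nonzero rows of $X$. Assume (1.4), so that $t>0$. We can write
$$A_S^TA_S=M(sI-E)=(1+M)K,$$
with $E$ and $K$ as in Lemma 2.3. In particular, $A_S$ has full column rank.

Define $Z$ by $Z_S=A_S^+U$ and $z_j=0$ for $j\notin S$, where $A_S^+$ is the generalized inverse. Then $AZ=U$ and $X=ZC$. For $i\in S$, put $w_i=z_i/\|z_i\|$.

The Exact Recovery Condition [6], used in [1], bounds $\|A_S^+a_j\|_1$. We bound a smaller quantity that takes the directions $w_i$ into account. The last term of (2.5) causes no loss, because a large $N$ forces all entries of $A_S^+a_j$ to shrink.

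*Lemma 2.4:* Assume $r\ge2$ and (1.4). Let $j\notin S$ and $g=A_S^+a_j$. Then
$$\Big\|\sum_{i\in S}g_iw_i\Big\|\le1.$$
If equality holds, then $E=t^2gg^T$.

*Proof.* We have $(sI-E)g=\gamma$, where $\gamma=A_S^Ta_j/M$ has entries in $[-1,1]$. Thus $s\|g\|_\infty\le1+k\|g\|_\infty$, that is, $\|g\|_\infty\le1/t$.

Changing the signs of $a_i$ and $z_i$ together does not affect either assertion. We may therefore assume $g\ge0$ and write
$$tg_i=1-\varepsilon_i,\qquad \varepsilon_i\in[0,1],\qquad e=\sum_{i\in S}\varepsilon_i\le k<s.$$
Substitute $E=J-N$ in $(sI-E)g=\gamma$ and multiply by $t$. The result is
$$s\varepsilon_i=t(1-\gamma_i)+e+t(Ng)_i.$$
The entries of $N$ lie in $[0,2]$, so all three terms on the right are nonnegative. Using this for each $i$, and then summing over $i$, we get

$$\varepsilon_i\ge e/s,\qquad \mathbf 1^TNg\le e. \tag{2.11}$$

Let $N_i$ be the $i$th column of $N$. We have $\|N_i\|\le\|N_i\|_1$ and $\|N_i\|\le2\sqrt k$. Since $tg_i+\varepsilon_i=1$,

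$$\|N\|_*\le\sum_i\|N_i\|\le\sum_i\big(tg_i\|N_i\|_1+2\sqrt k\,\varepsilon_i\big)\le(t+2\sqrt k)\,e. \tag{2.12}$$

Put $\tau=\sqrt{t+1}$. By Lemma 2.2, $d+\varphi_t(r)\le t$. Also $r\le\tau\varphi_t(r)$, so $k=d+r\le\tau t$ and $\sqrt k\le(t+\tau)/2$. Consequently,

$$\Big(1-\frac1\tau\Big)\Big(\frac t2+\sqrt k\Big)\le\Big(1-\frac1\tau\Big)\Big(t+\frac\tau2\Big)=t-(\tau-1)\Big(\frac12+\frac1\tau\Big)\le t. \tag{2.13}$$

Lemma 2.3 applies to $\sqrt{1+M}\,Z_S$. Together with (2.12) and (2.13), it gives
$$\sum_{i\in S}|w_i^Tu|\le t\,(1+e/s)$$
for every unit vector $u$. By (2.11), $0\le g_i\le(1-e/s)/t$. Multiplying the two bounds,
$$\Big\|\sum_{i\in S}g_iw_i\Big\|\le1-\frac{e^2}{s^2}.$$

If the left side equals $1$, then $e=0$. Hence $g=\mathbf 1/t$, and (2.11) forces $N=0$. So $E=J=t^2gg^T$. □

### D. Equivalence

*Theorem 2.5 (Equivalence):* Let $AX=B$, $\mathcal R(X)=k$ and $\operatorname{rank}(B)=r\ge2$. If
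$$1/M\ge2k-r-1+\Delta(k,r),$$
then $X$ is the unique solution to **(P1)** with the whitened norm. It is also the unique solution to **(P0)**.

The theorem needs no assumption on the magnitudes, conditioning or general position of the rows. The passage from Lemma 2.4 to recovery is the dual certificate argument of Fuchs [5], in the MMV form of Eldar and Rauhut [13]. An additional step covers the case of equality.

*Proof.* Since $\Delta>1$, condition (1.1) holds. This settles **(P0)**.

For $j\notin S$, put $g^{(j)}=A_S^+a_j$ and $v_j=\sum_{i\in S}g_i^{(j)}w_i$. Let $H\in\mathbb R^{n\times r}$ satisfy $AH=0$. Then $H_S=-\sum_{j\notin S}g^{(j)}h_j^T$. By Lemma 2.4,

$$\sum_{i=1}^n\|z_i+h_i\|-\sum_{i=1}^n\|z_i\|\ \ge\ \sum_{i\in S}w_i^Th_i+\sum_{j\notin S}\|h_j\|=\sum_{j\notin S}\big(\|h_j\|-v_j^Th_j\big)\ \ge\ 0.$$

Suppose that $H\ne0$ and that both inequalities are equalities. The first equality implies that $h_i$ is a multiple of $w_i$ for every $i\in S$.

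Some $h_j$ with $j\notin S$ is nonzero. For every such $j$, the second equality gives $\|v_j\|=1$ and $h_j=\|h_j\|v_j$. Lemma 2.4 then gives $E=t^2g^{(j)}g^{(j)T}$. So all these pairs $(g^{(j)},v_j)$ equal $\pm(g,v)$ for one pair $(g,v)$, and $g$ has no zero entry. Thus
$$H_S=-\Big(\sum_{j\notin S}\|h_j\|\Big)\,gv^T.$$
Every $w_i$ is therefore parallel to $v$, which contradicts $r\ge2$. Hence $Z$ is the unique solution to **(PW)**. □

## III. Minimizing the $\ell_1$ Norm with Other Inner Norms

### A. Dominance

Chen and Huo compared inner norms by how they order vectors, and found that only proportional norms are comparable [1, Lemma 6.2]. We compare them on families of problems that share the same measurements.

Suppose that $AZ=U$. For an orthogonal $r\times r$ matrix $Q$, define

$$A_Q=(UQ^TU^T+I-UU^T)A,\qquad X_Q=ZQC. \tag{3.14}$$

The factor in parentheses is orthogonal, so $A_Q^TA_Q=A^TA$. Moreover, $A_QX_Q=B$, and $X_Q$ has its nonzero rows in the same positions as $Z$. Neither $B$ nor the Gram matrix carries any information about $Q$.

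*Theorem 3.1 (Dominance):* Let $\nu$ be any norm on $\mathbb R^L$, and consider **(P1)** with norm $\nu$, dictionary $A_Q$ and measurements $B$.

1) If $X_Q$ is the unique solution for every $Q$, then $Z$ is the unique solution to **(PW)**.
2) If $Z$ does not solve **(PW)**, then for some $Q$ the matrix $X_Q$ does not solve **(P1)**.

The proof averages over rotations. Averaging of this kind was used to compare null space properties in [14], [15].

*Proof.* Let $Q$ be uniformly distributed on the orthogonal group. The function $z\mapsto\mathbb E\,\nu(C^TQ^Tz)$ is a rotation-invariant norm on $\mathbb R^r$. It therefore equals $\kappa\|z\|$ for some $\kappa>0$.

Let $AZ'=U$ with $Z'\ne Z$. For every $Q$, the matrix $Z'QC$ is feasible for $(A_Q,B)$ and differs from $X_Q$. Its objective value minus that of $X_Q$ has expectation
$$\kappa\Big(\sum_i\|z_i'\|-\sum_i\|z_i\|\Big).$$
In case 1), this expectation is positive for every such $Z'$. In case 2), it is negative for some $Z'$, so the difference is negative for some $Q$. □

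The problems $(A_Q,B)$ and $(A,AX_Q)$ have the same feasible set. Hence the theorem also applies to a fixed dictionary: if any one norm recovers all matrices with the same column space as $ZC$, then the whitened norm recovers them too.

### B. An extremal dictionary

The regular simplex shows that (1.2) is sharp for SMV; see [16]. We need a variant in which $1/M$ is not an integer.

*Lemma 3.2:* Let $k\ge2$, $t\ge\sqrt k$, $p=\lceil t\rceil$ and $M=1/(k+t-1)$. There are $k+p$ unit vectors in $\mathbb R^{k+p-1}$ with mutual incoherence $M$ such that $a_i^Ta_{i'}=-M$ for distinct $i,i'\le k$, and

$$\sum_{i=1}^ka_i+\frac tp\sum_{j=k+1}^{k+p}a_j=0. \tag{3.15}$$

*Proof.* Note that $p\ge2$. Put
$$\theta=\frac{t-1-k(p-t)/t}{p-1}.$$
Since $0\le k(p-t)/t\le t$, we have $|\theta|\le1$.

Let $G$ have unit diagonal. Let its off-diagonal entries be $-\theta M$ when both indices exceed $k$, and $-M$ otherwise. The identities
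$$1-(k-1)M=tM,\qquad 1-(p-1)\theta M=kpM/t$$
show that $G$ annihilates the coefficient vector in (3.15).

Vectors supported on one of the two index blocks and having zero sum are eigenvectors of $G$. Their eigenvalues are $1+M$ and $1+\theta M$, which are positive. On the remaining two-dimensional invariant subspace, $G$ has one zero eigenvalue and trace $tM+kpM/t>0$.

Hence $G$ is positive semidefinite of rank $k+p-1$. It is the Gram matrix of the required vectors. □

### C. Main result

*Theorem 3.3:* Let $2\le r\le k$ and $m\ge2k-1$. Let $M_0>0$ satisfy
$$1/M_0<2k-r-1+\Delta(k,r).$$
There is a Gram matrix $G$ of $m+1$ unit vectors, with mutual incoherence at most $M_0$, that has the following property. For every $B\in\mathbb R^{m\times L}$ of rank $r$ and every norm $\nu$ on $\mathbb R^L$, there are $A\in\mathbb R^{m\times(m+1)}$ and $X$ such that

1) $A^TA=G$, $AX=B$ and $\mathcal R(X)=k$;
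2) $X$ is the unique solution to **(P0)**;
3) $X$ is not a solution to **(P1)**.

The norm is selected after $G$ and $B$, so it may depend on them in any way.

*Proof.* By Lemma 2.2, we have $d+1<d+\Delta<k$ and $(d+\Delta)^2>d+r=k$. Choose $t<d+\Delta$ so close to $d+\Delta$ that
$$t>d+1,\qquad t^2\ge k,\qquad k+t-1\ge1/M_0.$$

Take the vectors of Lemma 3.2. Since $p\le k$, they fit in $\mathbb R^m$. Append an orthonormal basis of their orthogonal complement. This gives a dictionary $A$ with $m+1$ atoms and $M=1/(k+t-1)\le M_0$. Let $G=A^TA$. The inequality $t>d+1$ is exactly (1.1).

Let $S=\{1,\dots,k\}$. On this set, $K=I-J/s$ and $K^{-1}=I+J/t$. Put $\Gamma=I_r+J_r/t$, and define $Z$, supported on $S$, by
$$Z_S=\frac1{\sqrt{1+M}}\,K^{-1}\begin{bmatrix}I_r\\0\end{bmatrix}\Gamma^{-1/2}.$$
The leading $r\times r$ block of $K^{-1}$ is $\Gamma$, so $Z^TGZ=I$. After an orthogonal transformation of $\mathbb R^m$, we may assume that $AZ=U$.

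Let $u=\mathbf 1/\sqrt r$, an eigenvector of $\Gamma$ with eigenvalue $1+r/t$. The last $d$ rows of $Z_S$ are positive multiples of $u^T$. For $i\le r$, the vector $z_i$ is a positive multiple of $\Gamma^{1/2}e_i$, and so
$$\frac{z_i^Tu}{\|z_i\|}=\sqrt{\frac{1+r/t}{r(1+1/t)}}=\frac{\varphi_t(r)}r.$$

Let $h$ be the coefficient vector in (3.15), padded with zeros. The matrix $Z-\epsilon hu^T$ is feasible for **(PW)**. The right derivative of its objective value at $\epsilon=0$ is
$$t-\sum_{i\in S}\frac{z_i^Tu}{\|z_i\|}=t-d-\varphi_t(r).$$
This is negative by Lemma 2.2, so $Z$ does not solve **(PW)**.

By Theorem 3.1, some pair $(A_Q,X_Q)$ satisfies 1) and 3). It satisfies 2) by (1.1). □

*Remark 3.4:* The failure of **(PW)** is a strict inequality. It persists if we perturb $Z_S$ slightly and then multiply by $(Z^TGZ)^{-1/2}$. Hence Theorem 3.3 remains true when every $r$ nonzero rows of $X$ are required to be linearly independent.

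### D. Comparison between uniqueness and equivalence

For fixed $r$ and $M\to0$, the three bounds on $k$ are as follows.

| Guarantee | Bound on $k$ |
|---|---|
| **(P1)**, arbitrary fixed norm [1] | $(1/M+1)/2$ |
| **(P1)**, best norm chosen from $B$ | $(1/M+1+r-\sqrt r)/2-o(1)$ |
| **(P0)** [1] | $(1/M+r)/2$ |

At full rank, the corresponding requirements on $1/M$ are $2k-1$, $k+k^{2/3}+O(k^{1/3})$ and $k$. Thus whitening asymptotically doubles the number of atoms covered by (1.2), but does not reach (1.1).

For example, let $M=1/100$, so that (1.2) allows $k\le50$. The largest values of $k$ allowed by the other two conditions are listed below.

| Rank | $4$ | $16$ | $36$ | $64$ | $r=k$ |
|---|---|---|---|---|---|
| Equivalence (1.4) | 51 | 56 | 64 | 75 | 81 |
| Uniqueness (1.1) | 51 | 57 | 67 | 81 | 99 |

## IV. Minimizing a General Convex Function

### A. Formulation

One might attribute the gap between (1.1) and (1.4) to the form of **(P1)**, which treats the rows separately. We therefore consider

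$$\textbf{(PC):}\quad\min\ \Phi(X),\quad\text{subject to } AX=B,$$

where $\Phi:\mathbb R^{n\times L}\to\mathbb R$ is any convex function chosen from $B$. This includes sorted sums of row norms and combinations with the nuclear norm, with or without whitening. No symmetry of $\Phi$ is assumed.

### B. Main result

*Theorem 4.1:* Let $25\le r\le k$. Suppose that $s=1+1/M$ is an integer and that

$$2k-r<\frac1M<2k-r-1+\frac{\sqrt r}2\Big(1-\frac rs\Big)^{1/4}. \tag{4.16}$$

Let $B\in\mathbb R^{(s-1)\times L}$ have rank $r$, and let $\Phi:\mathbb R^{s\times L}\to\mathbb R$ be convex. Then there are a dictionary $A$ with $s$ atoms and mutual incoherence $M$, and a matrix $X$ with $AX=B$ and $\mathcal R(X)=k$, such that $X$ is the unique solution to **(P0)** but not the unique solution to **(PC)**.

*Proof.* Uniqueness in **(P0)** follows from (1.1). Suppose that $\Phi$ recovers every such $X$ for every such dictionary. We will derive a contradiction to (4.16).

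*Step 1: The example.* Let the columns of $A$ form a regular simplex. Then $A^TA=(1+M)(I-J/s)$ and $A\mathbf 1=0$. Put $u=\mathbf 1/\sqrt r\in\mathbb R^r$. For small $\eta\ge0$, let
$$Z_\eta=\begin{bmatrix}I_r+(\beta_\eta-1)uu^T\\ \eta\,\mathbf 1_du^T\\ 0_{t\times r}\end{bmatrix},$$
where $\beta_\eta$ is the positive solution of
$$\beta_\eta^2+d\eta^2-(\beta_\eta\sqrt r+d\eta)^2/s=1.$$
Then $Z_\eta^T(I-J/s)Z_\eta=I$. As $\eta\to0$, $\beta_\eta$ tends to $\beta=(1-r/s)^{-1/2}>1$.

Fix $\eta>0$, so that $Z_\eta$ has $k$ nonzero rows. Transform $A$ orthogonally so that $AZ_\eta=\sqrt{1+M}\,U$.

*Step 2: Separation.* Let $P$ be a signed permutation matrix and let $Q$ be orthogonal. With $A_Q$ as in (3.14), the dictionary $A_QP^T$ represents $B$ by the coefficients $PZ_\eta QC/\sqrt{1+M}$. Define
$$\bar\Phi(Y)=\mathbb E\,\Phi\big(PYQC/\sqrt{1+M}\big),$$
where $P$ and $Q$ are independent and uniform. By our supposition,
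$$\bar\Phi(Z_\eta+\mathbf 1h^T)>\bar\Phi(Z_\eta)\quad\text{for all nonzero } h\in\mathbb R^r.$$

Let $\mathcal K$ be the convex hull of all the matrices $PZ_\eta Q$. The function $\bar\Phi$ is convex and invariant under $Y\mapsto PYQ$, so $\bar\Phi\le\bar\Phi(Z_\eta)$ on $\mathcal K$. Hence the affine space $\{Z_\eta+\mathbf 1h^T\}$ meets $\mathcal K$ only at $Z_\eta$, and it misses the interior of $\mathcal K$.

The set $\mathcal K$ is symmetric. It also spans $\mathbb R^{s\times r}$, because subtracting a copy with one sign changed isolates a row, which can then be moved and rotated. Thus $0$ is an interior point of $\mathcal K$. Separation gives a matrix $V$ such that, in the trace inner product,

$$V^T\mathbf 1=0,\qquad\langle V,Z_\eta\rangle>0,\qquad\langle V,PZ_\eta Q\rangle\le\langle V,Z_\eta\rangle\ \text{ for all }P,Q. \tag{4.17}$$

*Step 3: Symmetry.* The matrix $Z_\eta$ is fixed by simultaneous permutations of its top rows and its columns. It is also fixed by permutations within its middle rows and within its bottom rows. Averaging $V$ over these operations preserves (4.17), and gives
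$$V=\begin{bmatrix}\alpha I_r+(\lambda-\alpha)uu^T\\ \mu\,\mathbf 1_du^T\\ \theta\,\mathbf 1_tu^T\end{bmatrix},\qquad\lambda\sqrt r+d\mu+t\theta=0.$$
If $d\ge1$, exchanging a middle row of $Z_\eta$ with a bottom row, with either sign, shows that $\mu\ge|\theta|$. For every $d\ge0$, we conclude that

$$\lambda\sqrt r\le(t-d)\,|\theta|. \tag{4.18}$$

The triple $(\alpha,\lambda,\theta)$ determines $V$ linearly, so it is nonzero. Normalize it to unit length, and pass to a convergent subsequence as $\eta\to0$. The limit, again denoted by $V$, satisfies (4.18) and

$$\langle V,PZ_0Q\rangle\le\langle V,Z_0\rangle=(r-1)\alpha+\lambda\beta\quad\text{for all }P,Q. \tag{4.19}$$

*Step 4: Three choices in (4.19).* First, $P=I$ and $Q=2uu^T-I$ give $\alpha\ge0$.

Second, change the signs of the first row and the first column of $Z_0$. This replaces $u$ in the top block by a unit vector $u'$ with $u^Tu'=1-2/r$. Then (4.19) becomes
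$$(\beta-1)(\lambda-\alpha)\big(1-(u^Tu')^2\big)\ge0,$$
so $\lambda\ge\alpha$.

Third, write $e_1=au+bf$, where $a=1/\sqrt r$, $b=\sqrt{1-1/r}$ and $f$ is a unit vector orthogonal to $u$. The first rows of $Z_0$ and $V$ are $\beta au+bf$ and $\lambda au+\alpha bf$.

Rotate all rows of $Z_0$ in the plane of $u$ and $f$ through an angle $\psi\in[0,\pi/2]$, turning $f$ toward $u$. This lowers the inner product with $V$ by $(1-\cos\psi)(\lambda\beta+\alpha)$. The first row becomes
$$z=(\beta a\cos\psi+b\sin\psi)\,u+(b\cos\psi-\beta a\sin\psi)\,f.$$
Now exchange this row with a bottom row, giving it the sign of $\theta$. By (4.19),
$$(|\theta|-\lambda a)\,u^Tz\ \le\ \alpha b\,f^Tz+(1-\cos\psi)(\lambda\beta+\alpha)\ \le\ \lambda(1+\beta-\beta\cos\psi).$$
The last step uses $b\,f^Tz\le\cos\psi$ and $0\le\alpha\le\lambda$.

If $|\theta|\ge\lambda a$, it follows that
$$(|\theta|-\lambda a)\,b\sin\psi+\lambda\beta\cos\psi\le\lambda(1+\beta).$$
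Maximizing over $\psi$ gives $(|\theta|-\lambda a)\,b\le\lambda\sqrt{1+2\beta}$. This bound is trivial if $|\theta|<\lambda a$. Since $\beta>1$ and $r\ge25$,
$$|\theta|\le\lambda\sqrt\beta\,\Big(\frac15+\sqrt{\frac{25}8}\Big)\le2\lambda\sqrt\beta.$$

In particular $\lambda>0$, for otherwise $\alpha=\lambda=\theta=0$. Now $t-d=1/M-(2k-r-1)>0$, and (4.18) yields
$$\frac1M-(2k-r-1)\ \ge\ \frac{\sqrt r}{2\sqrt\beta}=\frac{\sqrt r}2\Big(1-\frac rs\Big)^{1/4}.$$
This contradicts (4.16). □

*Corollary 4.2:* Let $25\le r\le k/2$.

1) The whitened norm always succeeds if $1/M\ge2k-r-1+\sqrt{2r}$.
2) Every convex objective chosen from $B$ fails on some instance if $1/M$ is an integer with $2k-r<1/M\le2k-r-1+0.45\sqrt r$.

*Proof.* Part 1) follows from Theorem 2.5 and Lemma 2.2. In part 2), we have $s>3r$, and $\frac12(2/3)^{1/4}>0.45$. Hence Theorem 4.1 applies. □

## V. Discussion

### A. Better norms when $X$ is known?

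The question in [1] also mentions knowledge of $X$. With full knowledge, the answer is elementary.

*Proposition 5.1:* Let $X$ have rank $r$ and $k$ nonzero rows. There is a norm, depending only on $X$, for which $X$ is the unique solution to **(P1)** with $B=AX$ whenever $1/M>2(k-r)+1$. At $1/M=2(k-r)+1$, there is an instance for which no norm makes $X$ the unique solution.

*Proof.* Choose an invertible $L\times L$ matrix $T$ such that $e_1^T,\dots,e_r^T$ occur among the rows of $XT$. Each column of $XT$ has at most $d+1$ nonzero entries. With $\nu(x)=\|T^Tx\|_1$, problem **(P1)** splits into SMV problems for these columns. Condition (1.2), with $d+1$ in place of $k$, applies to each of them.

For the second assertion, take a regular simplex with $2d+2$ atoms, together with $r-1$ orthonormal atoms orthogonal to it. Place the row $e_1^T$ on half of the simplex, and the rows $e_2^T,\dots,e_r^T$ on the additional atoms. Placing $-e_1^T$ on the other half instead gives the same $B$, and the same objective value for every norm. □

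Since $2(k-r)+1\le2k-r$, a successful norm exists throughout the range (1.1). Theorem 3.3 shows that $B$ and $A^TA$ do not contain enough information to select it.

### B. Related publications

The closest lower bound is that of Davies and Eldar [7, Theorem 4]. They perturb a rank-one counterexample into one of any prescribed rank, which defeats a fixed $\ell_q$ norm. A norm that depends on $B$ can magnify such a perturbation, so their argument does not apply here. Petrosyan, Tran and Webster [11] argued that a fixed regularizer must be discontinuous in order to benefit from the rank. In our setting, the objective is convex in $X$, and only its dependence on $B$ is discontinuous.

Orthonormalizing $B$ is a standard step in subspace methods, and we claim no novelty for it. It underlies the algorithms of [7], [9], [10]. At full rank, the MUSIC algorithm succeeds throughout (1.1) [7]. Our lower bounds therefore limit convex objectives chosen from $B$, and not efficient algorithms in general.

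The objective in [11], [12] orthonormalizes the unknown matrix and is nonconvex. Exact recovery at full rank is proved for it in [12]. Eldar and Rauhut [13] obtained gains for the ordinary Euclidean inner norm when the coefficients are random. To our knowledge, the bound (1.4) and the lower bounds in Theorems 3.3 and 4.1 have not appeared in the literature.

### C. Open questions

The bound for sums of row norms is exact, but the bound for general convex objectives is not. At full rank, Theorem 4.1 forces $1/M-k$ to be at least of order $k^{1/3}$, while the whitened norm needs order $k^{2/3}$. We do not know the correct exponent.

The proof of Lemma 2.4 uses the nonnegativity of the entries of $N$, so it does not cover complex dictionaries. The effect of noise, which whitening can amplify, also remains to be studied.

## VII. Conclusion

Choosing the inner norm from the measurements makes the equivalence bound for MMV improve with the rank. For $2\le r\le k$, the best condition obtainable in this way is $1/M\ge2k-r-1+\Delta(k,r)$, and the whitened Euclidean norm attains it.

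This condition is strictly more demanding than the uniqueness condition for **(P0)**. For $25\le r\le k/2$, no convex objective chosen from the measurements alone can reduce the gap by more than a constant factor.
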